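\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Te}{T^*_\epsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fe}{\textbf{Fair-E}$^3$\xspace}
\newcommand{\fr}{\textbf{Fair-RMax}\xspace}

\title{\textbf{Fairness in Reinforcement Learning: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jabbari, Joseph, Kearns, Morgenstern and Roth: an agent that never favors a substantially worse action can learn an MDP in time exponential only in the discount horizon. The proof rests on one comparison between true and empirical paths and one counting argument. Its only statistical tools are three textbook facts about relative entropy. It yields smaller polynomial factors and needs no knowledge of the mixing time. We also show that the horizon in the exponent, printed as $1/(1-\gamma)$ in the original statement, must carry a logarithmic factor. Our exponent is optimal up to an additive $O(1/(1-\gamma))$.
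\end{abstract}

\section{Introduction}

A learning algorithm that makes decisions about people affects them while it is still learning. Jabbari et al.~\cite{JJKMR} formalized this concern for Markov decision processes (MDPs). Their \emph{$\alpha$-action fairness} forbids a learner, in every round, to favor one action over another whose long-term value is higher by more than $\alpha$. Their main result~\cite[Theorem 6]{JJKMR} states that an algorithm obeying this rule, \fe, becomes $\epsilon$-optimal after
\begin{equation}\label{eq:old}
\tilde O\left(\frac{n^5\,\Te\,k^{\frac{1}{1-\gamma}+5}}{\min\{\alpha^4,\epsilon^4\}\,\epsilon^2(1-\gamma)^{12}}\right)
\end{equation}
steps. Here $n$ and $k$ count states and actions, $\gamma$ is the discount factor, and $\Te$ is the mixing time of the optimal policy.

Their proof has several layers. It imports a uniform convergence theorem for random trajectories~\cite{KMN} to estimate values, and the estimation and simulation lemmas of~\cite{KS} to estimate a model. It then builds separate exploration and exploitation MDPs, proves an exploit-or-explore lemma, and chooses between the two by a Monte Carlo test. An outer loop guesses $\Te$.

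We replace these layers by one definition: a \emph{path} is familiar if the reciprocals of the visit counts along it have a small sum. The empirical model predicts familiar paths well, whatever their length, and a learner can traverse only a few unfamiliar ones. Both fairness and performance follow from these two facts.

\medskip\noindent\textbf{Our Results}\quad
Throughout, the \emph{horizon} $H$ is the least positive integer with
\[
\gamma^H\le \alpha(1-\gamma)/4,
\qquad\text{so that}\qquad H=\tilde O\bigl(1/(1-\gamma)\bigr).
\]
We first settle how the exponent in~\eqref{eq:old} has to be read. The proof in~\cite{JJKMR} uses at least on the order of $k^{H_\epsilon^\gamma+4}$ trajectories per state, where $H_\epsilon^\gamma=\log(\epsilon(1-\gamma))/\log\gamma$. Thus $1/(1-\gamma)$ in~\eqref{eq:old} stands for a horizon whose logarithm has been suppressed. Section~\ref{sec:lower} shows that this logarithm is necessary and that it must involve $\alpha$.

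\begin{theorem*}[Informal statement of Theorem~\ref{thm:lower}]
Every $\alpha$-action fair algorithm needs $k^{H-O(1/(1-\gamma))}$ steps, even for constant $\epsilon$. In particular, no algorithm satisfies~\eqref{eq:old} with the exponent taken literally.
\end{theorem*}

Section~\ref{sec:upper}, which does not depend on Section~\ref{sec:lower}, contains our main contribution: the short proof of the upper bound.

\begin{theorem*}[Informal statement of Theorem~\ref{thm:main}]
An $\alpha$-action fair algorithm attains~\eqref{eq:old} with the horizon $H$ in the exponent, without being told $\Te$. Moreover, $n^5k^{H+5}(1-\gamma)^{-12}$ improves to $n^2k^{H+1}(1-\gamma)^{-8}$.
\end{theorem*}

\subsection{Related Work}

The closest work is~\cite{JJKMR}, which extends a definition of Joseph et al.~\cite{JKMR} from bandits to MDPs. We keep two of its ideas: walk at random from unknown states, and use only nearly optimal actions in known ones. We know of no other proof of its theorem; the survey~\cite{survey} records the bound~\eqref{eq:old}. Later work on group fairness~\cite{Satija} and welfare~\cite{Cousins} concerns different requirements.

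The other ingredients come from learning without fairness. Known states are due to Kearns and Singh~\cite{KS}. Giving the unknown the maximal payoff is the idea of R-MAX~\cite{BT}. The fact that a random walk imitates any policy for $H$ steps with probability $k^{-H}$ underlies~\cite{KMN}. Relative entropy confidence bounds for transitions appear in~\cite{FCG}, and our counting lemma is a variant of the count-doubling argument of~\cite{JOA}.

To obtain a bound linear in $\Te$, we need the number of exploratory episodes to be nearly independent of their length. Wang et al.~\cite{WDYK} first proved a guarantee of this kind; see~\cite{ZZFD} for a recent one. Nearest in spirit is~\cite{WZLS}, which combines Hellinger bounds with a variance analysis after discarding a few episodes. Comparing whole trajectories by a divergence is also standard~\cite{FR}. Here we stop each path when it exhausts a fixed budget, which makes a variance analysis unnecessary. We use no theorem from these papers.

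\subsection{Strengths and Limitations of Our Proof}

We keep the model, the fairness requirement and the performance criterion of~\cite{JJKMR}, and add no assumption. Our statement differs from theirs in two ways. First, part of the simplification lies in the algorithm, so the guarantee is for a simpler algorithm, \fr, and not for \fe itself. Second, the exponent is corrected as described above, which Theorem~\ref{thm:lower} forces for every algorithm. When $\alpha\ge4\epsilon$ we have $H\le\lceil H_\epsilon^\gamma\rceil$, so our power of $k$ is then smaller than the one in the original proof. We do not revisit the lower bounds of~\cite{JJKMR} for exact and approximate-choice fairness.

\section{Preliminaries}

An MDP has $n$ states, $k\ge2$ actions and a discount factor $\gamma\in[0,1)$. In round $t$ the learner is in state $s_t$, chooses an action $a_t$, receives a random reward $r_t\in[0,1]$ with mean $\bar R(s_t)$, and moves to a random state $s_{t+1}$. There are no resets. The optimal discounted values lie in $[0,1/(1-\gamma)]$ and satisfy
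\[
Q^*(s,a)=\bar R(s)+\gamma\,\E[V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).
\]
Let $\pi^*$ be a stationary optimal policy. As in~\cite{JJKMR}, the MDP is \emph{unichain}: stationary distributions do not depend on the start state. Write $\mu^*$ for that of $\pi^*$, and put $\rho=\E_{s\sim\mu^*}\bar R(s)$.

The \emph{mixing time} $\Te\ge1$ is the number of steps of $\pi^*$ after which, from any start, the law of the state stays within $\epsilon$ of $\mu^*$ in $\ell_1$. We use only the following immediate consequence: for every start state $s$ and every $L$,
\begin{equation}\label{eq:mix}
\E^{\pi^*}_s\sum_{t=1}^Lr_t\ \ge\ (\rho-\epsilon)L-\Te .
\end{equation}
This also holds if mixing is defined through time-averaged distributions or average returns.

\begin{definition}[$\epsilon$-optimality~\cite{JJKMR}]
A learner achieves \emph{$\epsilon$-optimality} in $\T$ steps if, for all $T\ge\T$,
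\begin{equation}\label{eq:opt}
\E_{s\sim\mu^*}V^*(s)-\E\,\frac1T\sum_{t=1}^TV^*(s_t)\ \le\ \frac{2\epsilon}{1-\gamma}.
\end{equation}
\end{definition}

In~\cite{JJKMR}, \eqref{eq:opt} is required with probability $1-\delta$. Its left side is a number, and we bound it outright. Appendix~\ref{app:whp} shows that the bound also holds with probability $1-\delta$ for the realized average. By the next lemma, it suffices to collect reward at a rate close to $\rho$. The identity in it is credited to Singh in~\cite{JJKMR}.

\begin{lemma}\label{lem:bellman}
We have $(1-\gamma)\E_{s\sim\mu^*}V^*(s)=\rho$, and every learner satisfies
\[
(1-\gamma)\,\E\sum_{t=1}^TV^*(s_t)\ \ge\ \E\sum_{t=1}^Tr_t-\frac1{1-\gamma}.
\]
\end{lemma}
\begin{proof}
For the identity, average the Bellman equation of $\pi^*$ over $\mu^*$. For the inequality, sum $\E V^*(s_t)\ge\E r_t+\gamma\E V^*(s_{t+1})$ over $t\le T$.
\end{proof}

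We use three facts about relative entropy~\cite[Theorems 11.2.1 and 2.5.3, Lemma 11.6.1]{CT}. Logarithms are natural.
\begin{itemize}
\item \emph{Method of types.} If $\hat p$ is the empirical law of $j$ independent draws from a law $p$ on at most $d$ points, then $\Pr[\KL(\hat p\|p)>u/j]\le(j+1)^de^{-u}$.
\item \emph{Chain rule.} For laws $q,p$ of a finite sequence, $\KL(q\|p)$ is the $q$-expectation of the sum of the divergences between the conditional laws of each term given its predecessors.
\item \emph{Pinsker's inequality.} If $0\le f\le1$, then $|\E_qf-\E_pf|\le\sqrt{\KL(q\|p)/2}$.
\end{itemize}

\subsection{The Notion of Fairness}

\begin{definition}[Approximate-action fairness~\cite{JJKMR}]
Let $\mathcal L(s,a,h)$ be the probability that a learner plays $a$ in state $s$ after history $h$. The learner is \emph{$\alpha$-action fair} if, given $\delta$, in every MDP it satisfies the following with probability at least $1-\delta$: for all rounds $t$, states $s$ and actions $a,a'$,
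\[
Q^*(s,a)>Q^*(s,a')+\alpha\ \Longrightarrow\ \mathcal L(s,a,h_{t-1})\ge\mathcal L(s,a',h_{t-1}).
\]
\end{definition}

The implication holds whenever the learner plays uniformly at random. It also holds whenever the learner uses only actions with $Q^*(s,a)\ge V^*(s)-\alpha$, since $a'$ then has probability zero.

\section{A Lower Bound}\label{sec:lower}

The following theorem identifies the exponent at which an upper bound should aim. Its proof, in Appendix~\ref{app:lower}, links together several copies of the chain used in~\cite{JJKMR}.

\begin{theorem}\label{thm:lower}
Let $\gamma\in[\frac12,1)$ and $\epsilon=\frac1{10}$. Let $m\ge3$ be an integer with $\gamma^m\ge10\alpha(1-\gamma)$, and let $\delta\le\frac1{8(m+1)}$. For every $\alpha$-action fair learner there is a unichain MDP with $n=(m+1)(m+2)$ and $\Te=O(n/(1-\gamma))$ in which~\eqref{eq:opt} fails at $T=\lfloor k^m/8\rfloor$.
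\end{theorem}

The largest admissible $m$ satisfies $\gamma^{m+1}<40\gamma^{H-1}$, so $m\ge H-2-4/(1-\gamma)$. Two cases bear on~\eqref{eq:old}.
\begin{itemize}
\item Let $k=2$, $\alpha=\frac1{10}$ and $\gamma\to1$. Then $m\sim\frac1{1-\gamma}\log\frac1{1-\gamma}$, so $2^m$ exceeds $2^{1/(1-\gamma)}$ times any polynomial in $1/(1-\gamma)$. The literal exponent is therefore unattainable.
\item Let $k=32$, $\gamma=\frac12$ and $\alpha\to0$. Then $k^m=\Omega(\alpha^{-5})$, whereas~\eqref{eq:old} with any exponent independent of $\alpha$ is $\tilde O(\alpha^{-4})$. So the horizon must depend on $\alpha$.
\end{itemize}

\section{A Simple Fair Learning Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:main}
On inputs $\epsilon>0$, $\alpha>0$, $\delta\in(0,\frac12)$ and $\gamma\in[0,1)$, \fr is $\alpha$-action fair and achieves $\epsilon$-optimality in
\[
\T=\tilde O\left(\frac{n^2\,\Te\,k^{H+1}}{\min\{\alpha^4,\epsilon^4\}\,\epsilon^2(1-\gamma)^8}\right)
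\]
steps. The hidden factor is polylogarithmic in $n,k,\Te,1/\alpha,1/\epsilon,1/\delta$ and $1/(1-\gamma)$.
\end{theorem}

We assume $\epsilon<\frac12$, since otherwise~\eqref{eq:opt} is vacuous and uniform play suffices. Put
\[
\eta=\frac{\min\{\epsilon,\alpha(1-\gamma)\}}{30},\qquad
d=\frac{2n}{\eta},\qquad
\ell_t=3\log\frac{nkt}{\delta},\qquad
K=\frac{100\,nd\,k^{H+1}}{\epsilon\eta^3},
\]
where we first decrease $\delta$, if necessary, so that $\delta\le\eta$.

\subsection{Informal Description of \fr}

\fr runs in episodes of slowly growing length and freezes its empirical model during each one. A state is known if, according to the model, every policy is likely to follow a familiar path from it for $H$ steps. In a known state the learner can identify nearly optimal actions, and it plans optimistically among them. On reaching an unknown state it plays uniformly at random, which has a fair chance of producing an unfamiliar path. All loss from exploration is charged to unfamiliar paths.

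\subsection{Familiar Paths and Known States}

The \emph{outcome} of a round consists of its reward, rounded down to a multiple of $\eta$, and the next state. There are at most $d$ outcomes. Let $P(x)$ be the law of the outcome at the state-action pair $x$. A \emph{path} is a finite sequence of consecutive pairs together with their outcomes. Policies may depend on the path so far.

Fix an episode that starts in round $t$. Let $N(x)\le t$ be one plus the number of earlier visits to $x$, and let $\hat P(x)$ be the empirical law of their outcomes (any fixed law if there are none). We write $\E^\pi_s,\Pr^\pi_s$ for paths generated from $s$ by $\pi$ and $P$, and $\hat\E^\pi_s,\hat\Pr^\pi_s$ when $\hat P$ replaces $P$. The \emph{weight} $w(x)$ is $1/N(x)$ rounded up to a multiple of $1/t$, so that $1/N(x)\le w(x)\le2/N(x)$. This rounding matters only for computation.

\begin{definition}[Familiar path]
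A path with pairs $x_1,\dots,x_m$ is \emph{familiar} if
\[
w(x_1)+\dots+w(x_m)\le\theta_t:=\frac{\eta^2}{d\ell_t},
\]
and \emph{novel} otherwise. An episode is novel if the whole path traversed during it is novel.
\end{definition}

Call the episode \emph{accurate} if $|\E^\pi_sf-\hat\E^\pi_sf|\le\eta$ for all $s$, $\pi$ and $m$, and every $[0,1]$-valued function $f$ of $m$-step paths that is constant on the novel ones. Accuracy is determined by the history before the episode.

\begin{lemma}[Simulation]\label{lem:sim}
With probability at least $1-\delta$, every episode is accurate.
\end{lemma}
\begin{proof}
Draw in advance an independent sequence of outcomes for each pair, to be revealed on successive visits. By the method of types, the empirical law of the first $j$ outcomes at $x$ has divergence more than $d\ell_{j+1}/j$ from $P(x)$ with probability at most $\delta/(nk(j+1)^2)$. Take a union bound over $x$ and $j\ge1$. With probability at least $1-\delta$, in every episode and for every previously visited $x$,
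\[
\KL(\hat P(x)\|P(x))\le2d\ell_t\,w(x).
\]
Now stop a path at the first pair that takes its total weight above $\theta_t$, before the outcome of that pair is drawn, and pad it with blanks. An unvisited pair has weight $1>\theta_t$, so its outcome is never drawn. Actions have the same conditional law in both models. By the chain rule, the divergence of the stopped path under $\hat P$ from the stopped path under $P$ is at most $2d\ell_t\theta_t=2\eta^2$. Since $f$ is a function of the stopped path, Pinsker's inequality gives the claim.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
At most $B_T:=4nkd\,\ell_T^2/\eta^2$ novel episodes are completed by round $T$.
\end{lemma}
\begin{proof}
A novel episode that visits each pair $x$ exactly $\nu(x)$ times multiplies $\prod_xN(x)$ by
\[
\prod_x\Bigl(1+\frac{\nu(x)}{N(x)}\Bigr)\ge1+\frac12\sum_x\nu(x)w(x)\ge1+\frac{\theta_T}2\ge e^{\theta_T/4}.
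\]
The product starts at $1$, never decreases, and is at most $(T+1)^{nk}\le e^{nk\ell_T}$ after round $T$.
\end{proof}

Let $\hat Q(s,a)$ be the optimal $H$-step discounted value in the model $\hat P$ when the first action is $a$.

\begin{definition}[Known state]
A state $s$ is \emph{known} if $\hat\Pr^\pi_s[\text{the $H$-step path is novel}]\le2\eta$ for every policy $\pi$. In a known state, $a$ is \emph{allowed} if $\hat Q(s,a)\ge\max_b\hat Q(s,b)-\alpha/2$. In an unknown state every action is allowed.
\end{definition}

\begin{lemma}\label{lem:known}
In an accurate episode:
\begin{enumerate}
\item[(i)] If $s$ is known, every optimal action is allowed, and every allowed action $a$ has $Q^*(s,a)\ge V^*(s)-\alpha$.
\item[(ii)] If $s$ is unknown, $H$ uniformly random actions from $s$ produce a novel path with probability at least $\eta k^{-H}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For any $[0,1]$-valued function $f$ of $H$-step paths,
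\[
\hat\E^\pi_sf\le\hat\E^\pi_s[f\mathbf 1_{\rm familiar}]+2\eta\le\E^\pi_sf+3\eta,
\]
and the same holds for $1-f$. Take $f$ to be $1-\gamma$ times the discounted sum of rounded rewards. On this scale, rounding and truncation lower a return by at most $\eta+\gamma^H$. Maximizing over policies that start with $a$ gives
\[
-3\eta\le(1-\gamma)\bigl(Q^*(s,a)-\hat Q(s,a)\bigr)\le4\eta+\gamma^H .
\]
As $7\eta+\gamma^H\le\alpha(1-\gamma)/2$, the difference between the values of any two actions is estimated to within $\alpha/2$. Both claims follow.

(ii) Some policy produces a novel path with probability above $2\eta$ under $\hat P$, hence above $\eta$ under $P$. Each $H$-step path is at least $k^{-H}$ times as likely under uniform play as under that policy.
\end{proof}

\subsection{Planning in \fr}

We can now state the whole algorithm. The episode that starts in round $t$ lasts $L+H$ rounds, where $L=\lceil t/(K\ell_t^2)\rceil$. Define the payoff of an $L$-step path by
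\[
g=\begin{cases}
1&\text{if the path is novel or takes an action in an unknown state,}\\
\text{its average rounded reward}&\text{otherwise.}
\end{cases}
\]
\begin{enumerate}
\item Among policies that use only allowed actions, choose a deterministic $\pi$ maximizing $\hat\E^\pi_{s_t}g$. Break ties by a fixed rule.
\item Follow $\pi$ until $L$ rounds have passed or the current state is unknown. Play uniformly at random for the rest of the episode.
\end{enumerate}
The known states, $\hat Q$ and $\pi$ can all be computed by backward induction over the state, the step, and the accumulated weight and reward. This takes time polynomial in $n,k,t,H$ and $1/\eta$.

\subsection{Analysis of \fr}

\begin{lemma}\label{lem:episode}
Condition on the history before an accurate episode. Let $Y$ be the total reward in its first $L$ rounds, and let $p$ be the probability that the episode is novel. Then
\[
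\E Y\ge(\rho-\epsilon-3\eta)L-\Te-Lp\,k^H/\eta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:known}(i), $\pi^*$ uses only allowed actions. The payoff $g$ is constant on novel paths and is always at least the true average reward minus $\eta$. Hence accuracy and~\eqref{eq:mix} give, from the start state of the episode,
\[
\E^\pi g\ \ge\ \hat\E^\pi g-\eta\ \ge\ \hat\E^{\pi^*}g-\eta\ \ge\ \E^{\pi^*}g-2\eta\ \ge\ \rho-\epsilon-3\eta-\Te/L .
\]
Let $U$ be the event that the learner is in an unknown state in one of the first $L$ rounds. It follows $\pi$ until this happens, so
\[
\E^\pi g\le\E Y/L+\Pr[U]+\Pr[U^c,\text{ episode novel}].
\]
On $U$, at least $H$ uniformly random actions are taken starting from the first unknown state. A path containing a novel path is novel, so Lemma~\ref{lem:known}(ii) gives $\Pr[U]\le(k^H/\eta)\Pr[U,\text{ episode novel}]$. The two probabilities in the last display therefore sum to at most $p\,k^H/\eta$.
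\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Fairness.} In every round and state, the learner either plays uniformly or plays an allowed action in a known state. By Lemmas~\ref{lem:sim} and~\ref{lem:known}(i), it is $\alpha$-action fair.

\emph{Performance.} Write $\ell=\ell_T$ and suppose that
\begin{equation}\label{eq:T}
T\ge A\ell^3,\qquad\text{where}\quad A=\frac2\epsilon\Bigl(K(\Te+H)+\frac1{1-\gamma}\Bigr).
\end{equation}
The episode schedule is deterministic. Let $J$ episodes start by round $T$, with parameters $L_1,\dots,L_J$. Their start times grow by a factor of at least $1+1/(K\ell^2)$, and $t/\ell_t^2$ is increasing in $t$. Hence
\[
J\le1+2K\ell^2\log T\le K\ell^3,\qquad L_j\le\bar L:=\frac{2T}{K\ell^2}\le\eta T .
\]
Sum Lemma~\ref{lem:episode} over the completed episodes and take expectations. These episodes have $T-JH-\bar L\le\sum_jL_j\le T$. Each is inaccurate with probability at most $\delta\le\eta$, which costs at most $\eta T$ in total. By Lemma~\ref{lem:count}, their novelty probabilities satisfy $\E\sum_jp_j\le B_T$, which costs at most $\bar LB_Tk^H/\eta=0.08\,\epsilon T$. Thus
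\[
\E\sum_{t=1}^Tr_t\ \ge\ (\rho-\epsilon-5\eta-0.08\,\epsilon)\,T-J(\Te+H).
\]
By~\eqref{eq:T}, $J(\Te+H)+1/(1-\gamma)\le\epsilon T/2$. Lemma~\ref{lem:bellman} now bounds $1-\gamma$ times the left side of~\eqref{eq:opt} by
\[
\epsilon+5\eta+0.08\,\epsilon+\epsilon/2<2\epsilon .
\]

Finally, \eqref{eq:T} holds for all $T\ge\T$ with $\T=O(A\log^3(Ank/\delta))$. We have $K=200n^2k^{H+1}/(\epsilon\eta^4)$ and $\eta\ge\min\{\alpha,\epsilon\}(1-\gamma)/30$, while $H$ and $\log(Ank/\delta)$ are both $\tilde O(1/(1-\gamma))$. Substituting gives the stated bound.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The proof is short because Lemma~\ref{lem:sim} does not depend on the length of the path. At length $H$ it certifies fairness. At length $L$ it lets the learner compete with $\pi^*$, and $L$ can grow past the unknown mixing time at only a logarithmic cost in novel episodes. Optimism, which can conflict with fairness, is harmless once it is confined to certified actions.

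Theorems~\ref{thm:lower} and~\ref{thm:main} leave a gap of $O(1/(1-\gamma))$ in the exponent. Closing it, and finding the best polynomial factors, are natural next questions.

\appendix
\section{Omitted Proofs}

The proof of Theorem~\ref{thm:main} uses nothing from this appendix.

\subsection{Omitted Proof for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} The states are $(j,i)$ with $j\in\mathbb Z_{m+1}$ and $0\le i\le m+1$. We call $(j,0)$ the \emph{gate} and $(j,m+1)$ the \emph{end} of chain $j$. The learner starts at $(0,0)$. At a gate, every action stays put with probability $\gamma$ and otherwise moves to $(j,1)$. At $(j,i)$ with $i\ge1$, one action $R$ moves to $(j,\min\{i+1,m+1\})$, and all others move to the gate $(j+i,0)$. For $c\in\mathbb Z_{m+1}$, the MDP $M_c$ pays $1$ at the end of chain $c$ and $0$ elsewhere.

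Waiting at a gate multiplies value by $\lambda=\gamma/(1+\gamma)\in[\frac13,\frac12)$. So in $M_c$ the gate $(c,0)$ has value $v=\lambda\gamma^m/(1-\gamma)$. Chain $c$ can be entered only through its gate. Hence states outside it have value at most $v$, and the other gates have value at most $\lambda v$.

Let $1\le i\le m$ and $c=j+i$. At $(j,i)$, every action other than $R$ has value $\gamma v$. After $R$, the next gate visited, if any, is $(j+i',0)$ with $i<i'\le m+1$, which is not $(c,0)$. So $R$ has value at most $\gamma\lambda v$. The gap is at least $\gamma(1-\lambda)v=\lambda^2\gamma^m/(1-\gamma)\ge10\alpha/9$. We have shown:
\begin{enumerate}
\item[(a)] For $1\le i\le m$, at $(j,i)$ in $M_{j+i}$, action $R$ is worse than every other action by more than $\alpha$.
\item[(b)] In $M_c$, we have $(1-\gamma)V^*<\frac12$ outside chain $c$.
\end{enumerate}

\emph{Mixing.} All states have positive value. So a deterministic optimal policy follows a simple path to the end of chain $c$, apart from waiting at gates, and stays there. This takes expected time at most $n/(1-\gamma)$. By Markov's inequality, it has arrived after $\tau=\lceil80n/(1-\gamma)\rceil$ steps with probability at least $79/80$.

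Now modify every transition so that it jumps to $(0,0)$ with a small probability $q\in(0,\frac1{80\tau}]$. This makes each $M_c$ unichain. There are finitely many deterministic stationary policies, and their values are continuous in $q$. So for small $q$, (a) and (b) persist, and a deterministic optimal policy $\pi^*$ is also optimal for $q=0$. From any start, $\pi^*$ is at the rewarding state after $\tau$ steps with probability at least $39/40$. By the Markov property, the same holds at all later times and under $\mu^*$. Thus $\Te\le\tau$ and $\rho\ge39/40$.

\emph{The learner.} Until it first reaches an end, its history has the same law in all the $M_c$. Suppose that during this period it gives $R$ probability above $1/k$ at some $(j,i)$ with $1\le i\le m$. By (a), this violates fairness in $M_{j+i}$. The probability that this ever happens is therefore at most $(m+1)\delta\le\frac18$.

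Otherwise, reaching an end requires $m$ consecutive plays of $R$, each of conditional probability at most $1/k$. A union bound over the starting round shows that an end is reached by round $T$ with probability at most $\frac18+Tk^{-m}\le\frac14$.

Choose $c$ so that the expected number of rounds $t\le T$ spent in chain $c$ before any end is reached is at most $T/(m+1)\le T/4$. In $M_c$ the learner then spends at most $T/2$ of the first $T$ rounds in chain $c$, in expectation. By (b), its expected average of $(1-\gamma)V^*$ is at most $\frac34$. Since $\rho-\frac34\ge\frac9{40}>2\epsilon$, Lemma~\ref{lem:bellman} shows that~\eqref{eq:opt} fails.
\end{proof}

\subsection{A High-Probability Form of Theorem~\ref{thm:main}}\label{app:whp}

We show that, with probability at least $1-3\delta$, \eqref{eq:opt} holds for the realized average $\frac1T\sum_{t\le T}V^*(s_t)$, simultaneously for all $T$ satisfying~\eqref{eq:T} and $T\ge900\ell_T/(\epsilon(1-\gamma))^2$. Neither the extra condition nor running the algorithm with $\delta/3$ changes the bound on $\T$.

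Keep the notation of the proof of Theorem~\ref{thm:main}. Let $\E_j$ denote expectation given the history before episode $j$, let $I_j$ indicate that this episode is novel, and let $p_j=\E_jI_j$. Since $\E_je^{-I_j}\le e^{-p_j/2}$, the process $\exp\sum_{j\le i}(p_j/2-I_j)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $1/\delta$ with probability at most $\delta$. Outside that event, for every $T$, the completed episodes satisfy
\[
\sum_jp_j\le2B_T+2\log(1/\delta)\le3B_T .
\]

The Azuma--Hoeffding inequality says that a sum of at most $M$ martingale differences, each with conditional range at most $b$, exceeds $b\sqrt{M\ell}$ with probability at most $e^{-2\ell}$. Apply it to $\E_jY_j-Y_j$ and to $X_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. Except with probability $\sum_T2e^{-2\ell_T}\le\delta$, all $T$ as above satisfy
\[
\sum_j(\E_jY_j-Y_j)\le\bar L\sqrt{J\ell}\le\frac{2T}{\sqrt K}\le\eta T,
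\qquad
\sum_{t\le T}X_t\le\frac{\sqrt{T\ell}}{1-\gamma}\le\frac{\epsilon T}{30}.
\]
Except with a further probability $\delta$, all episodes are accurate. Summing Lemma~\ref{lem:episode} then gives
\[
\sum_{t\le T}r_t\ge(\rho-\epsilon-5\eta-0.24\,\epsilon)T-J(\Te+H).
\]
Finally, sum $V^*(s_t)\ge r_t+\gamma V^*(s_{t+1})-X_t$ over $t\le T$ and use~\eqref{eq:T} to obtain
\[
\rho-\frac{1-\gamma}{T}\sum_{t\le T}V^*(s_t)\le\epsilon+5\eta+0.24\,\epsilon+\frac\epsilon2+\frac\epsilon{30}<2\epsilon .
\]
By the identity in Lemma~\ref{lem:bellman}, this is the claim. \qed

\end{document}
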